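# A SHORT PROOF OF THE HORSESHOE THEOREM IN MULTIDIMENSIONAL SCALING

Claude

*Autonomous unpublished manuscript*

Multidimensional scaling (MDS) tends to bend linearly ordered data into a horseshoe. Diaconis, Goel and Holmes explained this by finding approximate eigenfunctions and eigenvalues of a centered exponential proximity matrix. In this paper we give a short, self-contained proof of their two main theorems. The eigenfunctions are verified by integrating one exact derivative, and the error bounds come from rounding points up to the grid. The proof solves no differential equation and uses no information about the location of the frequencies. It also gives more: the eigenfunction errors are halved, and the eigenvalue error drops from order $n^{-1/2}$ to $2/n$, uniformly in the frequency.

*Key words and phrases.* Horseshoes, multidimensional scaling, exponential kernel, Green's function, step kernels.

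**1. Introduction.** Multidimensional scaling draws a picture of a data set from the leading eigenvectors of a centered matrix of dissimilarities. When the data have a hidden order and large distances are compressed, the picture is typically an arch. Kendall (1970) met this shape in archaeological seriation. Diaconis, Goel and Holmes (2008), cited below as DGH, met it in the roll call votes of the U.S. House of Representatives, and proposed a model in which it can be computed. Their main results, Theorems 3.1 and 3.2, give the eigenfunctions and eigenvalues of the model with explicit errors. Our purpose is to prove these results in about a page.

The model has been approached from several directions. Its uncentered matrix is that of Kac, Murdock and Szegő (1953). De Leeuw (2007) worked with this matrix directly, recovered some of the results of DGH, and related the horseshoe to total positivity and centrosymmetry. In probability, the exponential kernel is the Ornstein–Uhlenbeck covariance, and it is classical that it is the Green's function of a boundary value problem. For centered processes, see Ai (2016) and Nazarov and Petrova (2023). The closest recent work is Karkada et al. (2026), Appendix E.4, where the centered kernel is diagonalized in the continuum limit by way of a Sturm–Liouville problem.

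We borrow two ideas and prove what we need of each. The first is the Green's function property just mentioned. The second is to regard a matrix as an integral operator with a step kernel, a device due to Widom [see Böttcher and Virtanen (2006), Lemma 2.2]. Our contribution is the short route through them to the theorems for finite $n$, and the sharper bounds that result.

Section 1.1 recalls MDS, and Section 2 sets up the model. Section 3 states the theorems and some complements. Section 4 compares the argument with earlier ones. The proofs are in the Appendix.

1.1. *Multidimensional scaling.* Let $P$ be a symmetric $n\times n$ matrix, thought of as holding squared distances, and let $H_n=I-\frac1n\mathbf 1\mathbf 1^T$. Classical MDS diagonalizes $-\frac12H_nPH_n$. The leading eigenvectors, multiplied by the square roots of their eigenvalues, are the coordinates of the picture.

**2. The model and its kernel.** Place $n\ge1$ points at $x_i=i/n$ and take $P(i,j)=1-e^{-|x_i-x_j|}$. Put

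$$G(x,y)=\tfrac12e^{-|x-y|},\qquad A_n(i,j)=\tfrac1nG(x_i,x_j).$$

After division by $n$, the matrix of Section 1.1 is $M_n=H_nA_nH_n$.

We use the same letter for a kernel and for its integral operator on real $L^2[0,1]$. The continuous version of centering is $Hu=u-\bar u$, where $\bar u=\int_0^1u$. The row mean of $G$ is

$$r(x)=\int_0^1G(x,y)\,dy=1-\tfrac12(e^{-x}+e^{x-1}),\qquad \bar r=e^{-1}.$$

Thus $K=HGH$ has the kernel

$$K(x,y)=G(x,y)-r(x)-r(y)+\bar r. \tag{2.1}$$

The theorems of DGH concern the matrix $S_n(i,j)=\frac1nK(x_i,x_j)$, that is,

$$S_n(i,j)=\frac1{2n}\bigl(e^{-|i-j|/n}+e^{-i/n}+e^{-(1-i/n)}+e^{-j/n}+e^{-(1-j/n)}+2e^{-1}-4\bigr).$$

**3. Analysis of the kernel.**

3.1. *Eigenfunctions and eigenvalues.* For $a>0$ we consider two functions, each with its own frequency equation:

$$f_a(x)=\cos(a(x-\tfrac12))-\tfrac2a\sin(a/2),\qquad \tan(a/2)=\frac{a}{2+3a^2}, \tag{3.1}$$

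$$g_a(x)=\sin(a(x-\tfrac12)),\qquad a\cot(a/2)=-1. \tag{3.2}$$

When $S_n$ is applied to a function, it acts on the vector of values at $x_1,\dots,x_n$.

THEOREM 3.1. *The following hold for all $n\geq 1$ and $1\le i\le n$.*

1. *If $a>0$ solves (3.1), then*
$$\Bigl|S_nf_a(x_i)-\frac{f_a(x_i)}{1+a^2}\Bigr|\le\frac{a+4}{4n}.$$

2. *If $a>0$ solves (3.2), then*
$$\Bigl|S_ng_a(x_i)-\frac{g_a(x_i)}{1+a^2}\Bigr|\le\frac{a+2}{4n}.$$

THEOREM 3.2. *Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $S_n$. If $a>0$ solves (3.1) or (3.2), then*

$$\min_{1\le i\le n}\Bigl|\lambda_i-\frac1{1+a^2}\Bigr|\le\frac2n.$$

The bounds in Theorem 3.1 of DGH are $(a+4)/(2n)$ and $(a+2)/(2n)$. Those in their Theorem 3.2 are $(a+4)/\sqrt n$ and $(a+2)/\sqrt n$. All four follow from the statements above, for every $n$ and every solution $a$.

3.2. *One horseshoe and two.* The remaining results are complements, and are not used in proving the theorems. The first, also found in DGH, says that no eigenfunction has been missed.

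PROPOSITION 3.3. *The positive solutions of (3.1) and (3.2) form a sequence $a_k\in(k\pi,(k+1)\pi)$, $k\ge1$, where $a_k$ solves (3.2) for odd $k$ and (3.1) for even $k$. The nonzero eigenvalues of $K$ are exactly the numbers $\mu_k=1/(1+a_k^2)$. Each is simple, with eigenfunction $\phi_k=g_{a_k}$ for odd $k$ and $\phi_k=f_{a_k}$ for even $k$.*

Next we pass to the exactly centered matrix $M_n$ and match the eigenvalues in order. We identify a vector $v\in\mathbb R^n$ with the *step function* equal to $v_j$ on $((j-1)/n,j/n]$.

COROLLARY 3.4. *Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $M_n$, with eigenvectors $v^{(k)}$ of norm one in $L^2[0,1]$. Put $\gamma_k=\min_{j\ne k}|\mu_j-\mu_k|$. Then, for $1\le k\le n$,*

$$|\nu_k-\mu_k|\le\frac1{2n},\qquad \min_{c\in\mathbb R}\|v^{(k)}-c\phi_k\|\le\frac1{n\gamma_k}.$$

Up to sign and scale, the first two MDS coordinates therefore converge in $L^2$ to $g_{a_1}$ and $f_{a_2}$, where $a_1\approx3.67$ and $a_2\approx6.39$. Plotted against each other, these functions trace the horseshoe.

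For two separated populations, DGH derive twin horseshoes from an uncentered version of Theorem 3.1, their Theorem A.3. We obtain this too, again with half the error.

COROLLARY 3.5. *Let $a>0$. Suppose that $w(x)=\cos(a(x-\frac12))$ with $a\tan(a/2)=1$, or that $w=g_a$ with $a\cot(a/2)=-1$. Then*

$$\Bigl|A_nw(x_i)-\frac{w(x_i)}{1+a^2}\Bigr|\le\frac{a+1}{4n},\qquad 1\le i\le n.$$

*In the second case the same bound holds for $A_n-\frac1{2n}\mathbf 1\mathbf 1^T$.*

**4. Connecting the proof to earlier ones.** The argument is shortened in two places.

The first is the continuous problem. DGH evaluate two trigonometric integrals, insert them into the centered kernel, and expand and factor the remainder. The Sturm–Liouville approach instead converts the integral equation to a differential equation and solves it. We only verify. Centering ignores constants, so we may add a constant to the candidate eigenfunction before applying the Green's identity. With the right constant, the frequency equation is the vanishing of a single boundary term. One computation covers both families.

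The second is the passage to the eigenvalues of $S_n$. DGH normalize the sampled eigenfunction, so they must show that it is not too small. For this they localize the solutions of the frequency equations and estimate one coordinate, which costs a factor $\sqrt n$. We test the step kernel against the unsampled eigenfunction, whose norm cancels. Both the localization and the loss disappear. For $n=401$, the size of the roll call data set, the bound for $a_1$ falls from about $0.28$ to about $0.005$, while the eigenvalue being estimated is about $0.069$.

Two elementary steps are shared with DGH and are proved again below: the estimate of a right-endpoint Riemann sum, and the fact that a small residual forces a nearby eigenvalue.

**Summary.** The horseshoe theorems follow from two facts. The kernel $G$ inverts $u\mapsto u-u''$ under two boundary conditions, and the centered kernel $K$ is Lipschitz. The first supplies the eigenfunctions, and the second supplies the error bounds.

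## APPENDIX: PROOFS FOR SECTION 3

Two short lemmas give the eigenfunctions of $K$. The proofs of Theorems 3.1 and 3.2 follow, and they quote nothing beyond calculus and linear algebra. The complements of Section 3.2 are proved last.

LEMMA A.1. *If $u\in C^2[0,1]$ and*

$$u(0)-u'(0)=0=u(1)+u'(1), \tag{A-1}$$

*then $G(u-u'')=u$.*

PROOF. As a function of $y$, the integrand $e^{-|x-y|}(u-u'')(y)$ is the derivative of $e^{y-x}(u-u')(y)$ for $y<x$, and of $-e^{x-y}(u+u')(y)$ for $y>x$. By (A-1), its integral over $[0,1]$ is $(u-u')(x)+(u+u')(x)=2u(x)$. $\square$

LEMMA A.2. *Let $\phi=f_a$ with $a>0$ solving (3.1), or $\phi=g_a$ with $a>0$ solving (3.2). Then $K\phi=\phi/(1+a^2)$ on $[0,1]$.*

PROOF. We have $\phi=w-\bar w$, where $w$ is $\cos(a(x-\frac12))$ or $\sin(a(x-\frac12))$, and $\bar w$ is $\frac2a\sin(a/2)$ or $0$, respectively. Set

$$u=w-(1+a^2)\bar w,\qquad\text{so that}\qquad u-u''=(1+a^2)\phi,\quad Hu=\phi.$$

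In the two cases, $u(1)+u'(1)$ equals

$$\cos(a/2)-\frac{2+3a^2}{a}\sin(a/2)\qquad\text{or}\qquad \sin(a/2)+a\cos(a/2). \tag{A-2}$$

The frequency equations say exactly that this number is zero. Since $u(1-x)=\pm u(x)$, the other half of (A-1) holds too. Now $H\phi=\phi$ and Lemma A.1 give

$$(1+a^2)K\phi=HG(u-u'')=Hu=\phi.\qquad\square$$

From now on $y^*=\lceil ny\rceil/n$ denotes $y\in(0,1]$ rounded up to the grid. Note that

$$\int_0^1(y^*-y)\,dy=\frac1{2n},\qquad\int_0^1(y^*-y)^2\,dy=\frac1{3n^2}.$$

PROOF OF THEOREM 3.1. The kernel $G(x,y)$ is $\frac12$-Lipschitz in $y$, and so is its average $r(y)$. By (2.1) and symmetry, $K$ is $1$-Lipschitz in each variable. Its rows have mean zero, so

$$|K(x,y)|=\Bigl|\int_0^1\bigl(K(x,y)-K(x,z)\bigr)dz\Bigr|\le\int_0^1|y-z|\,dz\le\tfrac12.$$

Suppose $|\psi|\le B$ and $|\psi'|\le b$. Then $y\mapsto K(x,y)\psi(y)$ is $(B+b/2)$-Lipschitz. Since $S_n\psi(x_i)=\int_0^1K(x_i,y^*)\psi(y^*)\,dy$, we get

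$$|S_n\psi(x_i)-K\psi(x_i)|\le(B+b/2)\int_0^1(y^*-y)\,dy=\frac{b+2B}{4n}. \tag{A-3}$$

Take $(b,B)=(a,2)$ for $f_a$ and $(b,B)=(a,1)$ for $g_a$, and apply Lemma A.2. $\square$

PROOF OF THEOREM 3.2. If $T$ is a symmetric matrix or a symmetric operator of finite rank, expansion in an orthonormal eigenbasis shows that

$$\|Tv-\lambda v\|\ge\operatorname{dist}(\lambda,\operatorname{spec}T)\,\|v\|. \tag{A-4}$$

Let $K^*(x,y)=K(x^*,y^*)$. This operator acts as $S_n$ on step functions and vanishes on their orthogonal complement. Its spectrum is therefore $\{\lambda_1,\dots,\lambda_n,0\}$.

The Lipschitz bound gives $|K^*(x,y)-K(x,y)|\le(x^*-x)+(y^*-y)$, so $K^*-K$ has norm at most $2/(\sqrt3\,n)$ in $L^2([0,1]^2)$. Take $\phi\neq0$ from Lemma A.2 and $\lambda=1/(1+a^2)$. By Cauchy–Schwarz,

$$\|K^*\phi-\lambda\phi\|=\|(K^*-K)\phi\|\le\frac2{\sqrt3\,n}\|\phi\|.$$

By (A-4), $\lambda$ lies within $2/(\sqrt3\,n)$ of some $\lambda_i$ or of $0$.

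Finally, $K1=0$, so (A-3) with $\psi=1$ bounds every entry of $S_n\mathbf 1$ by $1/(2n)$. By (A-4) again, $0$ lies within $1/(2n)$ of some $\lambda_i$. The result follows because $2/\sqrt3+1/2<2$. $\square$

This completes the proof of the main theorems. We turn to the complements.

PROOF OF PROPOSITION 3.3. Write (3.2) as $\tan(a/2)=-a$. Multiples of $\pi$ solve neither equation. There is no solution in $(0,\pi)$, where $\tan(a/2)>a/2$. On $(k\pi,(k+1)\pi)$, the function $\tan(a/2)$ increases from $-\infty$ to $0$ for odd $k$, and from $0$ to $\infty$ for even $k$. For $a\ge\pi$, both $-a<0$ and $a/(2+3a^2)>0$ are decreasing. This proves the first assertion, and Lemma A.2 shows that each $\mu_k$ is an eigenvalue.

Conversely, let $K\phi=\lambda\phi$ with $\lambda\ne0$ and $\phi\ne0$. Then $\phi$ is continuous with mean zero, and $|\lambda|\le\frac12$ because $|K(x,y)|\le\frac12$. Since $K$ commutes with reflection about $\frac12$, it suffices to treat $\phi$ even or odd about that point. Put $u=G\phi$. Differentiation gives

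$$(u-u')(x)=\int_0^xe^{y-x}\phi(y)\,dy,\qquad (u+u')(x)=\int_x^1e^{x-y}\phi(y)\,dy.$$

Thus $u\in C^2$ satisfies (A-1) and $u-u''=\phi$. Also $Hu=\lambda\phi$, so

$$\lambda\|\phi\|^2=\int_0^1u(u-u'')=\int_0^1(u^2+u'^2)+u(0)^2+u(1)^2\ge0.$$

Hence $\lambda=1/(1+a^2)$ for some $a>0$.

Since $u-\lambda\phi$ is constant, $u=\phi+u''=\phi+\lambda\phi''$, and so $\phi''+a^2\phi$ is constant. By parity and the zero mean, we may rescale so that $\phi=w-\bar w$ with $w$ as in Lemma A.2. Then $(1+a^2)u=w-(1+a^2)\bar w$, and (A-1) says that the corresponding expression in (A-2) vanishes. The two equations have no common solution, so each eigenvalue is simple. $\square$

PROOF OF COROLLARY 3.4. Put $G^*(x,y)=G(x^*,y^*)$. The operator $T=HG^*H$ acts as $M_n$ on step functions and vanishes on their orthogonal complement. The numbers $x^*-x$ and $y^*-y$ both lie in $[0,1/n)$, so $|x^*-y^*|$ and $|x-y|$ differ by at most $1/n$. Therefore, in operator norm,

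$$\|T-K\|\le\|G^*-G\|\le\frac1{2n}.$$

The operator $K$ is positive semidefinite by Proposition 3.3. So is $T$, because $G(x,y)=\int_{-\infty}^{\min(x,y)}e^{t-x}e^{t-y}\,dt$ is a Gram kernel.

We now use the inequality of Weyl (1912): for two compact positive semidefinite operators, the $k$th largest eigenvalues, counted with multiplicity and padded with zeros, differ by at most the norm of the difference of the operators. This gives $|\nu_k-\mu_k|\le1/(2n)$, and hence $\|(K-\mu_k)v^{(k)}\|\le1/n$. Every eigenvalue of $K$ other than $\mu_k$, including $0$, is at distance at least $\gamma_k$ from $\mu_k$. Expanding $v^{(k)}$ in an orthonormal eigenbasis of $K$ gives the second bound. $\square$

PROOF OF COROLLARY 3.5. In both cases $w$ satisfies (A-1), so Lemma A.1 gives $Gw=w/(1+a^2)$. In the second case $\bar w=0$, so the same identity holds for the kernel $G-\frac12$. Both kernels are bounded by $\frac12$ and are $\frac12$-Lipschitz in $y$. Their products with $w(y)$ are thus $\frac12(a+1)$-Lipschitz, and rounding as in (A-3) gives the error $(a+1)/(4n)$. $\square$

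## REFERENCES

AI, X. (2016). A note on Karhunen–Loève expansions for the demeaned stationary Ornstein–Uhlenbeck process. *Statist. Probab. Lett.* **117** 113–117.

BÖTTCHER, A. and VIRTANEN, J. (2006). Norms of Toeplitz matrices with Fisher–Hartwig symbols. arXiv:math/0606016.

DE LEEUW, J. (2007). A horseshoe for multidimensional scaling. Preprint, UCLA. Available at escholarship.org/uc/item/67s0324c.

DIACONIS, P., GOEL, S. and HOLMES, S. (2008). Horseshoes in multidimensional scaling and local kernel methods. *Ann. Appl. Statist.* **2** 777–807.

KAC, M., MURDOCK, W. L. and SZEGŐ, G. (1953). On the eigenvalues of certain Hermitian forms. *J. Rational Mech. Anal.* **2** 767–800.

KARKADA, D., KORCHINSKI, D. J., NAVA, A., WYART, M. and BAHRI, Y. (2026). Symmetry in language statistics shapes the geometry of model representations. arXiv:2602.15029.

KENDALL, D. G. (1970). A mathematical approach to seriation. *Philos. Trans. Roy. Soc. London Ser. A* **269** 125–134.

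NAZAROV, A. and PETROVA, Y. (2023). $L_2$-small ball asymptotics for some demeaned Gaussian processes. arXiv:2308.10080.

WEYL, H. (1912). Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen. *Math. Ann.* **71** 441–479.
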